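\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dep}{dep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{e_{\mathrm{s}}}
\newcommand{\ef}{e_{\mathrm{f}}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact independence tests for second-level global sensitivity analysis and their worst-case simulation cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-level global sensitivity analysis (GSA2) asks whether the uncertainty on the distribution of one input of a simulator affects the results of a sensitivity analysis. Meynaoui, Marrel and Laurent introduced indices for this effect and left open the construction of independence tests. We treat the case where the results are $D$ values of the Hilbert-Schmidt independence criterion (HSIC) with fixed bounded kernels, the inputs are independent, and so are their uncertain distributions. We first construct tests whose level is exact at any finite budget, for every simulator. We then determine the number of runs needed to detect a dependence of size $\eps$ in Wasserstein distance, in the worst case over simulators and uncertainty models. For fixed $D$ and up to logarithmic factors, this number is $\eps^{-\max\{2,(2D+2)/3\}}$ when the runs are chosen sequentially. It is $\eps^{-2(D+2)^2/(3D+4)}$ when they are chosen in advance, as in single-loop, double-loop and standard multilevel designs. Sequential designs therefore gain a power of $\eps$ for every $D$. The upper bounds do not depend on the number of inputs and need no smoothness. The lower bounds hold for characteristic kernels, in a model with logarithmically many uncertain inputs, each with two strongly different candidate densities.
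\end{abstract}

\section{Introduction}

A numerical simulator maps physical parameters, many of them poorly known, to a predicted output. When the parameters are described by probability distributions, global sensitivity analysis (GSA) attributes the variability of the output to the individual inputs. One run can take hours, so the cost of a method is the number of runs it requires.

\smallskip
\textbf{First-level analysis with HSIC.} The Hilbert-Schmidt independence criterion \cite{gretton} is a standard sensitivity measure \cite{daveiga}. Its use for screening rests on independence tests, which separate a small effect from an estimation error \cite{delozzo}. At this first level, permutations give an exact calibration, and minimax separation rates are known \cite{albert}.

\smallskip
\textbf{Second-level uncertainties and GSA2.} The input distributions are often uncertain too. Meynaoui, Marrel and Laurent \cite{mml} model them as random, so that the vector $R$ of sensitivity results becomes random. They measure the dependence between $R$ and each input distribution by a second-level HSIC, estimated by reweighting a single sample of runs. The purpose is to decide which distributions deserve further study. Their conclusion lists the construction of the corresponding independence tests as an open direction.

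\smallskip
\textbf{Problems raised by a second-level test.} The first problem is calibration. We never observe $R$, and the law of its estimation error depends on the input distributions. An estimate of $R$ can thus depend on a distribution of which $R$ is independent, so a permutation test on estimated indices has no guaranteed level. The second problem is allocation. The budget can go to many scenarios, to accurate results in few scenarios, or to a sample shared by all of them.

\smallskip
\textbf{Contributions.} We solve both problems for a vector $R$ of $D$ HSIC values with fixed bounded kernels, when the inputs and their uncertain distributions are independent. Randomized rounding gives exact tests (Proposition \ref{prop:exact}). One of them is based on the second-level HSIC with a Gaussian kernel on $R$, and has power at the parametric rate (Proposition \ref{prop:hsic}). Our main results, Theorems \ref{th:upper} and \ref{th:lower}, concern the harder task of detecting every dependence of Wasserstein size $\eps$. For fixed $D$, in the worst case over simulators and uncertainty models, and up to logarithms, the cost is $\eps^{-\es}$ for sequential designs and $\eps^{-\ef}$ for designs fixed in advance, where
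\begin{equation}\label{eq:exponents}
\es=\max\Big\{2,\frac{2D+2}{3}\Big\},\qquad \ef=\frac{2(D+2)^2}{3D+4}.
\end{equation}
The lower bounds assume characteristic kernels. We have $\es<\ef$ for all $D$. For $D\le2$, the sequential test costs, up to logarithms, the $\eps^{-2}$ runs that Monte Carlo spends on one index under one known distribution.

\smallskip
\textbf{Earlier work.} Second-level indices are also estimated in \cite{fort}. In nested simulation, sequential allocation \cite{broadie,giles} and reweighting \cite{feng} reduce the cost of estimating a prescribed risk measure. Our problem reduces to comparing two populations of coins with unknown biases. Estimation for such populations is studied in \cite{tian,lee,replication}, and one-sample testing with a given number of flips per coin in \cite{kania}.

The closest result is that of Do Ba, Nguyen, Nguyen and Rubinfeld \cite{doba}. From \emph{exact} observations in dimension $D$, they test Wasserstein closeness with about $\eps^{-\max\{2,2D/3\}}$ points. Computing each point to precision $\eps$ would multiply this by $\eps^{-2}$, giving $\eps^{-4}$ for $D\le3$. We are not aware of an earlier exact second-level test, or of earlier results giving either exponent in \eqref{eq:exponents}.

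Several of our tools are borrowed: rounding for exact tests \cite{schlag}, the Poisson estimator of an exponential \cite{beskos}, multiscale grids \cite{doba}, discrete closeness tests \cite{cdvv}, the splitting of heavy cells \cite{dk}, and Levin's allocation of effort across scales \cite{goldreich}. Our windows imitate conditional sampling \cite{crs}, but their cost is counted. The lower bounds use masking by heavy cells \cite{batu,valiant} and moment matching \cite{wuyang}.

\smallskip
Section \ref{sec:inference} deals with calibration. Section \ref{sec:method} presents the two designs and their cost, and Section \ref{sec:example} establishes their optimality on an analytical model. All proofs are in the appendices.

\section{Statistical inference around second-level dependence measures}
\label{sec:inference}

\subsection{Review and notation}

Let $Y=\mathcal M(X_1,\dots,X_d)$, with $\mathcal M$ measurable. The distribution of $X_i$ is a random element $\Theta_i$ of a standard Borel space. The $\Theta_i$ are independent, and their laws form the \emph{uncertainty model}. A \emph{scenario} is a value $\theta$ of $\Theta=(\Theta_1,\dots,\Theta_d)$. In scenario $\theta$ the inputs have the product law $P_\theta$. We can sample scenarios, and inputs within a scenario, at no cost. We need neither densities nor a common support.

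Fix positive definite kernels $l_1,\dots,l_D$ for the first $D$ inputs and $l$ for the output, all with values in $[0,1]$. Given four independent runs under $P_\theta$, put
\[
h_j=l_j(X_j^{(1)},X_j^{(2)})\big[l(Y^{(1)},Y^{(2)})-2l(Y^{(1)},Y^{(3)})+l(Y^{(3)},Y^{(4)})\big]\in[-2,2].
\]
Then $R_j(\theta)=\E h_j=\HSIC_\theta(X_j,Y)$. This is the squared norm of the covariance between the feature maps of $X_j$ and $Y$, and it lies in $[0,1]$. The first-level result is $R=(R_1,\dots,R_D)$. For any input $k\le d$, we test
\[
\mathcal H_0:\quad \Theta_k\text{ and }R(\Theta)\text{ are independent.}
\]
Write $\mu$ for the law of $R(\Theta)$ and $\mu_t$ for its law given $\Theta_k=t$. Thus $\mathcal H_0$ says that $\mu_t=\mu$ for almost every $t$.

\subsection{Exact calibration by randomized rounding}

A \emph{flip} of scenario $\theta$ is a vector $F\in\{0,1\}^D$ obtained from $4D$ new runs. For each $j$, we compute $h_j$ from its own four runs and set $F_j=1$ with probability $1/2+h_j/4$. The coordinates of $F$ are independent Bernoulli variables with mean vector
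\[
A(\theta)=\tfrac12\mathbf 1+\tfrac14R(\theta).
\]
The whole law of a flip therefore depends on $\theta$ only through $R(\theta)$.

A \emph{pair} consists of two independent copies $t^+,t^-$ of $\Theta_k$. A \emph{unit} of this pair is obtained by drawing a uniform sign $s\in\{+,-\}$, setting $\theta_k=t^s$, and drawing the other coordinates of $\theta$ afresh. A procedure draws pairs, draws units and flips them, in any order, and stops almost surely. Its \emph{record} contains the pairs, the flips and its auxiliary randomness. The procedure is \emph{blind} if each decision depends only on the current record.

\begin{prop}\label{prop:exact}
Under $\mathcal H_0$, the signs of the units of a blind procedure are independent and uniform conditionally on its record. Let $T$ be any statistic of the record and the signs, and let $T^{(1)},\dots,T^{(Q)}$ be its values after independent redrawings of all the signs. Then
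\[
\mathrm p=\frac{1+\#\{b:T^{(b)}\ge T\}}{Q+1}
\]
satisfies $\Prob(\mathrm p\le\alpha)\le\alpha$ for all $\alpha$. If ties are broken at random, $\mathrm p$ is uniform on $\{1/(Q+1),\dots,1\}$.
\end{prop}

\subsection{A test based on the second-level HSIC}

Take a kernel on the values of $\Theta_k$ with feature map $\varphi$, $\|\varphi\|\le1$, and the kernel $\exp(-\lambda\|r-r'\|_2^2)$ on the results. The latter has feature map $\psi(r)=e^{\mathrm i\langle\cdot,r\rangle}\in L^2(\gamma)$, where $\gamma=\mathcal N(0,2\lambda I_D)$. The second-level measure of \cite{mml} is
\[
\HSIC(\Theta_k,R)=\|\Cov(\varphi(\Theta_k),\psi(R))\|^2 .
\]
Draw $N$ independent pairs, with one unit each. Flip each unit a Poisson number of times with mean $\nu=8\lambda D(D+4)$, and form
\[
\widehat\psi(\omega)=\prod_{\text{flips }F}\Big(1+\frac{\mathrm i}{\nu}\langle\omega,4F-2\cdot\mathbf 1\rangle\Big),
\qquad V=s\,\big(\varphi(t^+)-\varphi(t^-)\big)\otimes\widehat\psi .
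\]

\begin{prop}\label{prop:hsic}
We have $\|\E V\|^2=\HSIC(\Theta_k,R)$ and $\E\|V\|^2\le3$. With $T=\|V_1+\dots+V_N\|$ and $Q=\lceil1/\alpha\rceil$, the test $\{\mathrm p\le\alpha\}$ has level $\alpha$ and uses $4D\nu N$ runs on average. Its power is at least $1-\beta$ whenever $\HSIC(\Theta_k,R)\ge12(Q+1)/(\beta N)$.
\end{prop}

\section{New methodology for second-level screening}
\label{sec:method}

\subsection{Issues raised by the choice of the design}

A smooth kernel gives little weight to differences finer than its bandwidth. To account for all scales, we use the optimal transport index \cite{borgonovo}
\[
W_k=\E\,W_1(\mu_{\Theta_k},\mu).
\]
Here $W_1$ is the Wasserstein distance for the supremum norm on $\mathbb R^D$, written $|\cdot|$. The index vanishes exactly under $\mathcal H_0$. Since $\psi$ is $\sqrt{2\lambda D}$-Lipschitz, $\HSIC(\Theta_k,R)\le2\lambda D\,W_k^2$.

A \emph{sequential design} chooses each input point from the previous outputs and independent randomness. A \emph{fixed design} chooses all the points, possibly at random, before any output is seen. The single loop of \cite{mml} is a fixed design for every sampling distribution. So are the double loop and multilevel schemes with preassigned numbers of runs.

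\begin{theorem}\label{th:upper}
Fix $D\ge1$ and $\alpha,\beta\in(0,1)$. There is a constant $C$, depending only on $D,\alpha,\beta$, such that the following holds for all $\eps\in(0,1/2]$. For every $d$, every uncertainty model and every simulator, each of the two tests below has level $\alpha$, and has power at least $1-\beta$ when $W_k\ge\eps$.
\begin{enumerate}
\item[(i)] The sequential test of Section \ref{sec:seq} uses at most $C\log^7(1/\eps)\,\eps^{-\es}$ runs.
\item[(ii)] The fixed-design test of Section \ref{sec:fix} uses at most $C\log^5(1/\eps)\,\eps^{-\ef}$ runs.
\end{enumerate}
\end{theorem}

Both tests share three components. Below, $C,C_0,C_1$ are sufficiently large constants depending only on $D,\alpha,\beta$, and $C$ may change from line to line.

\medskip
\textbf{Reading a unit.} Set
\[
J=\lceil\log_2(32/\eps)\rceil,\qquad m_j=C_0J4^j,\qquad \eta_j=\frac{2^j\eps}{48J}\qquad(1\le j\le J),
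\]
with $C_0$ an integer. Let $z_0=0$. To read a unit at level $j$, round the mean of its first $m_j$ flips to a nearest point of the grid $2^{-j}\mathbb Z^D\cap[0,1]^D$. Call this point $z_j$ if it is within $3\cdot2^{-j}$ of $z_{j-1}$, and put $z_j=z_{j-1}$ otherwise. Whatever the flips,
\begin{equation}\label{eq:path}
|z_j-z_{j-1}|\le3\cdot2^{-j},\qquad |z_j-z_i|\le3\cdot2^{-i}\quad(i\le j).
\end{equation}
Hence, for a given $z_i$ with $i\le j$, the \emph{label} $y_j=(z_{j-1},z_j)$ takes at most $C2^{(j-i)D}$ values.

\medskip
\textbf{Discrete tests.} For a law $p$ of a sign $s$ and a label $y$, put $\dep(p)=\sum_y|p(+,y)-p(-,y)|$. It is zero exactly when $s$ is uniform and independent of $y$.

\begin{lemma}\label{lem:tester}
Suppose that $y$ takes at most $K$ values. Let $\eta\in(0,1]$ and $\zeta\in(0,1/2)$. One can test $\dep(p)=0$ against $\dep(p)\ge\eta$, with both errors at most $\zeta$, from
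\begin{enumerate}
\item[(a)] $CK^{2/3}\eta^{-2}\log(1/\zeta)$ independent observations;
\item[(b)] $CKH^{-1/2}\eta^{-2}\log(1/\zeta)$ independent observations, if $\max p\le2/H$ for a known $H\in[1,K]$.
\end{enumerate}
\end{lemma}

\textbf{Schedule of trials.} For each $j\le J$ and each $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge\eta_j/4$, we perform $\lceil C_1J\eta/\eta_j\rceil$ independent trials of \emph{type} $(j,\eta)$. Each trial draws its own pair and ends with a discrete test at separation $\eta$. We reject $\mathcal H_0$ if at least one trial rejects. The error $\zeta$ is $\min(\alpha,\beta)/6$ divided by the total number of trials, so $\log(1/\zeta)\le CJ$.

\subsection{Algorithm with a sequential loop}
\label{sec:seq}

The sequential test compares the two populations inside a small random window. Most units can be excluded from the window after few flips.

\begin{algorithm}[h]
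\caption{\textit{Sequential trial of type $(j,\eta)$}}\label{algo}
\begin{enumerate}
\item \textbf{Choose a window.} Let $i=\lceil2j/\max(D,2)\rceil$. Draw a pair, read one pilot unit up to level $i$, and set $w=z_i$.
\item \textbf{Filter new units.} Read each new unit at levels $h=1,\dots,i$. Discard it as soon as $|z_h-w|>3\cdot2^{-h}$, or at the end if $z_i\ne w$.
\item \textbf{Refine the survivors.} Read each surviving unit up to level $j$.
\item \textbf{Test.} When enough survivors are available, apply Lemma \ref{lem:tester}(a) to their signs and labels $y_j$, with $K=C2^{(j-i)D}$.
\end{enumerate}
\end{algorithm}

If the total budget of Theorem \ref{th:upper}(i) is exhausted, the procedure stops and accepts. For $D\ge2$, the finest window has volume of order $\eps^2$. Finding a unit in it then costs about as much as reading that unit to precision $\eps$. The window contains about $\eps^{2-D}$ labels, which explains the cost $\eps^{-2}(\eps^{2-D})^{2/3}$.

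\subsection{Possibilities for a fixed design}
\label{sec:fix}

A fixed design cannot discard units early. It can still use cheap units to locate the regions of high probability and reduce their weight in the statistic. In a trial of type $(j,\eta)$, let
\[
i=\lfloor j\ef/(D+2)\rfloor\le j,\qquad H=2^{iD}.
\]
Draw a pair and read $CJH$ units up to level $i$. Let $\widehat p_w$ be the fraction of them with $z_i=w$, and put $a_w=1+\lfloor H\widehat p_w\rfloor$. Read further units up to level $j$. Give each of them the extended label $(z_i,y_j,\upsilon)$, where $\upsilon$ is uniform on $\{1,\dots,a_{z_i}\}$. Apply Lemma \ref{lem:tester}(b) with $K=C2^{jD}$. All the numbers of units and flips are known in advance.

\begin{remark}\label{rem:normal}
The normalized indices used in \cite{mml} are $R_j/\sqrt{b_j}$, with $b_j=\HSIC_\theta(X_j,X_j)\HSIC_\theta(Y,Y)$. Suppose that $b_j\ge b_0$ in all scenarios, for a known $b_0>0$. Then Proposition \ref{prop:exact} and Theorem \ref{th:upper}(i) also hold for these indices. The number of runs is then bounded in expectation, and $C$ depends on $b_0$. See Appendix \ref{app:exact}.
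\end{remark}

\section{Optimality of the methodology on an analytical example}
\label{sec:example}

\subsection{A model with two experts per input}

Let $\chi=-1$ on $[0,1/2)$ and $\chi=1$ on $[1/2,1]$. Given an integer $d_0$ and a rational $\rho\in(0,1)$, the model $\mathcal E(d_0,\rho)$ has $D+d_0+1$ inputs in $[0,1]$. The inputs $X_1,\dots,X_D$ and an extra input $U$ are uniform. The remaining inputs $Z_1,\dots,Z_{d_0}$ have densities $1+\rho\Theta_i\chi$, where the $\Theta_i$ are now independent uniform signs. All candidate densities thus have the same support. The tested distribution is that of $Z_1$.

\begin{theorem}\label{th:lower}
Fix $D\ge1$. Assume that $l_1,\dots,l_D$ are characteristic on $[0,1]$ and that the feature map of $l$ separates the outputs $1$ and $-1$. There are $c>0$, depending only on $D$ and the kernels, and a sequence $o_n\to0$, depending only on $D$, with the following property.

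Let $n\ge2$ and $d_0=1+\lceil3\log_2n\rceil$, and consider any level-$\alpha$ test of $\mathcal H_0$ in $\mathcal E(d_0,\rho)$ that uses at most $n$ runs. For $n$ large enough in terms of $D$, there is a deterministic simulator with
\[
W_k\ge c\,\rho^{2d_0}\,(\log n)^{-2}\,n^{-1/\es}
\]
against which the test has power at most $\alpha+o_n$. If the design is fixed, the same holds with $\ef$ in place of $\es$. Both statements also hold for the normalized indices.
\end{theorem}

\subsection{Comparison of the designs}

For $\rho=1-1/d_0$ we have $\rho^{2d_0}\ge1/16$. Theorems \ref{th:upper} and \ref{th:lower} then match up to logarithms whenever $\alpha+\beta<1$. Table \ref{tab} gives the first exponents.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
Number $D$ of reported indices & $1$ & $2$ & $3$ & $4$\\ \hline\hline
Best fixed design, $\ef$ & $18/7$ & $16/5$ & $50/13$ & $9/2$\\ \hline
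Best sequential design, $\es$ & $2$ & $2$ & $8/3$ & $10/3$\\ \hline
\end{tabular}
\caption{Exponent of $1/\eps$ in the worst-case number of runs.}\label{tab}
\end{table}

The advantage of sequential designs does not require $\rho\to1$. Indeed $\rho^{2d_0}\ge\rho^4n^{-6\log_2(1/\rho)}$. So the gain is still a power of $n$ for any fixed $\rho$ with $6\log_2(1/\rho)<1/\es-1/\ef$.

\section{Conclusion and Prospect}

The independence between an input distribution and a vector of HSIC results can be tested with an exact level, at a cost that does not grow with the number of inputs. Among methods with a guarantee uniform over uncertainty models, no single loop or double loop is optimal for Wasserstein alternatives. A loop that abandons most scenarios early is optimal up to logarithms.

Theorem \ref{th:lower} is a worst-case statement. It does not exclude that reweighting does better in a given model with few uncertain inputs and moderate likelihood ratios. We have not optimized the constants or the logarithms, and we report no numerical study. Rankings, p-values and kernels whose bandwidth depends on the scenario are not covered. It would be useful to treat these cases, and to find the exponents when the law of $R$ has a bounded density.

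\appendix

\section{Proofs of Propositions \ref{prop:exact} and \ref{prop:hsic} and of Remark \ref{rem:normal}}
\label{app:exact}

\textbf{Proposition \ref{prop:exact}.} Generate in advance infinitely many pairs, infinitely many units for each pair, and infinitely many flips for each unit. Under $\mathcal H_0$, almost surely $\mu_{t^+}=\mu_{t^-}$ for every pair. Given the pairs, the value of $R$ for a unit is then independent of its sign, and so is its sequence of flips. The array of signs is therefore independent of the pairs, the flips and the auxiliary randomness. The record is a function of these three objects. Conditionally on it, $T,T^{(1)},\dots,T^{(Q)}$ are independent and identically distributed, which gives the claims on $\mathrm p$. \qed

\medskip
\textbf{Proposition \ref{prop:hsic}.} Given the scenario, $G=4F-2\cdot\mathbf 1$ has mean $R$ and independent coordinates of variance at most $4$. The Poisson generating function gives
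\[
\E[\widehat\psi(\omega)\mid\theta]=e^{\mathrm i\langle\omega,R\rangle},\qquad
\E[|\widehat\psi(\omega)|^2\mid\theta]=e^{\E[\langle\omega,G\rangle^2\mid\theta]/\nu}\le e^{(D+4)\|\omega\|_2^2/\nu}.
\]
The $\gamma$-integral of the last bound is $(1-1/(2D))^{-D/2}\le\sqrt2$. Since $\E\|\varphi(t^+)-\varphi(t^-)\|^2\le2$, we get $\E\|V\|^2\le3$. With $\bar\psi_t=\int\psi\,d\mu_t$,
\[
\E V=\tfrac12\E\big[(\varphi(t^+)-\varphi(t^-))\otimes(\bar\psi_{t^+}-\bar\psi_{t^-})\big]=\Cov(\varphi(\Theta_k),\psi(R)).
\]
The level follows from Proposition \ref{prop:exact}. For the power, let $x=N\|\E V\|/2$. The test rejects if $T>x$ and all $T^{(b)}\le x$. Both $\E\|\sum_iV_i-N\E V\|^2$ and $\E(T^{(b)})^2$ are at most $3N$. By Markov's inequality, the test accepts with probability at most $3N(Q+1)/x^2\le\beta$. \qed

\medskip
\textbf{Remark \ref{rem:normal}.} Rounding gives, from four runs, a sign whose mean is half of any given HSIC value. The product of two independent such signs gives a coin of probability $p=1/2+b_j/8$, which lies in $I=[1/2+b_0/8,5/8]$.

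Nacu and Peres \cite{nacu} prove the following. If $f$ maps a closed interval $I\subset(0,1)$ into $(0,1)$ and is real analytic, then a coin of probability $f(p)$ can be simulated exactly from $p$-coins, for all $p\in I$, and the number $N$ of coins used has exponential tails. These tails are uniform on $I$ by compactness, because $\Prob_{p'}(N>n)\le(1+x)^n\Prob_p(N>n)$ for any $x>0$ and $p'$ close enough to $p$.

Apply this with $f(p)=\frac12\sqrt{b_0/b_j}$. If the new coin shows $1$, output a fresh sign of mean $R_j/2$, and otherwise a uniform sign. This yields a flip of mean $\frac12+\frac{\sqrt{b_0}}8R_j/\sqrt{b_j}$ at bounded expected cost. The proofs of Proposition \ref{prop:exact} and Theorem \ref{th:upper}(i) now apply with $\eps$ replaced by $\sqrt{b_0}\,\eps/2$, provided that the procedure counts flips and ignores the number of runs. \qed

\section{Proof of Theorem \ref{th:upper}}

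\subsection{Proof of Lemma \ref{lem:tester}}

We use two results of \cite{cdvv} on laws $p,p'$ with $K$ atoms, each valid with both errors at most $1/3$.
\begin{itemize}
\item Equality can be tested against $\|p-p'\|_1\ge\eta$ from $O(K^{2/3}\eta^{-4/3}+K^{1/2}\eta^{-2})$ observations of each law.
\item If $\|p\|_2^2,\|p'\|_2^2\le b$, equality can be tested against $\|p-p'\|_2\ge x$ from $O(\sqrt b/x^2)$ observations of each law.
\end{itemize}
Let $p$ be the law of $(s,y)$ and $p'$ that of $(-s,y)$. Reversing the signs in half of the sample gives independent samples from both. They have at most $2K$ atoms, and $\|p-p'\|_1=2\dep(p)$. This gives (a). For (b), take $b=2/H$ and $x=\eta/\sqrt K$. A majority vote over $O(\log(1/\zeta))$ repetitions reduces the errors to $\zeta$. \qed

\subsection{Some type of trial sees the alternative}

By Hoeffding's inequality and for $C_0$ large, with probability at least $1-2^{-J}$ the mean of the first $m_j$ flips of a unit is within $2^{-j-1}$ of $A$ for all $j\le J$. On this event, induction shows that the rounded point is always retained and that $|z_j-A|\le2^{-j}$. Hence $\E[\,|z_J-A|\mid\theta]\le2^{1-J}$.

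For a given pair, let $\tau_j$ be the total variation distance between the laws of $y_j$ given $s=+$ and given $s=-$. For a $1$-Lipschitz function $g$, write
\[
g(A)=g(0)+\sum_{j=1}^J\big(g(z_j)-g(z_{j-1})\big)+\big(g(A)-g(z_J)\big).
\]
The $j$-th increment is a function of $y_j$ bounded by $3\cdot2^{-j}$. Kantorovich duality gives
\[
\tfrac14W_1(\mu_{t^+},\mu_{t^-})\le4\cdot2^{-J}+6\sum_{j=1}^J2^{-j}\tau_j .
\]
By convexity, $\E W_1(\mu_{t^+},\mu_{t^-})\ge W_k$. Since $4\cdot2^{-J}\le\eps/8$, we obtain
\begin{equation}\label{eq:witness}
W_k\ge\eps\quad\Longrightarrow\quad\E\tau_j\ge\eta_j\ \text{ for some }j\le J .
\end{equation}
Now let $\tau\in[0,1]$ be any random variable with $\E\tau\ge\eta_j$. Summing over the at most $CJ$ dyadic values $\eta\in[\eta_j/4,1]$, we have $\E\tau\le\eta_j/2+\sum_\eta2\eta\,\Prob(\tau\ge\eta)$. So one of these values satisfies
\begin{equation}\label{eq:levin}
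\Prob(\tau\ge\eta)\ge\frac{\eta_j}{CJ\eta}.
\end{equation}
For $C_1$ large, among $\lceil C_1J\eta/\eta_j\rceil$ independent copies of $\tau$, at least one reaches $\eta$ with probability at least $1-\beta/3$.

\subsection{The sequential test}

We first ignore the stopping rule. Fix the pair and put $p_w=\Prob(z_i=w)$, which is also the law of the window. By \eqref{eq:path}, a unit survives exactly when $z_i=w$. The survivors are thus independent, and their signs and labels follow the conditional law $p(\cdot\mid w)$.

\emph{Level.} Under $\mathcal H_0$ the sign of a unit is independent of its flips, so $\dep(p(\cdot\mid w))=0$. A union bound over the trials gives the level.

\emph{Power.} The average $\sum_wp_w\dep(p(\cdot\mid w))$ is the total variation distance between the two conditional laws of $(z_i,y_j)$. It is therefore at least $\tau_j$. Apply \eqref{eq:witness} and \eqref{eq:levin} with $\tau=\dep(p(\cdot\mid w))$. With probability at least $1-\beta/3$, some trial of some type $(j,\eta)$ has $\tau\ge\eta$. With probability at least $1-\beta/3$, no discrete test errs.

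\emph{Cost.} A unit is read at level $h\le i$ only if $|z_{h-1}-w|\le6\cdot2^{-h}$. By Wald's identity, the expected number of flips per survivor, given $w$, is at most
\[
m_j+\frac1{p_w}\sum_{h=1}^im_h\,\Prob\big(|z_{h-1}-w|\le6\cdot2^{-h}\big).
\]
Averaging over the window cancels the factor $1/p_w$. A given point is within $6\cdot2^{-h}$ of at most $13^D2^{(i-h)D}$ points of the grid of level $i$. The average is thus at most
\[
CJ\Big(4^j+\sum_{h=1}^i4^h2^{(i-h)D}\Big)\le CJ^24^j .
\]
Indeed each term is at most $2^{iD}\le2^D4^j$ if $D\ge2$, and at most $4^j$ if $D=1$.

Moreover $K\le C2^{j(D-2)_+}$. A trial needs $CJK^{2/3}\eta^{-2}$ survivors, so it costs at most $CJ^32^{j\es}\eta^{-2}$ flips on average, pilot included. The total expected cost is at most
\[
C\sum_{j\le J}\ \sum_{\eta\ge\eta_j/4}\frac{J\eta}{\eta_j}\,J^32^{j\es}\eta^{-2}
\le CJ^4\sum_{j\le J}2^{j\es}\eta_j^{-2}\le CJ^7\eps^{-\es}.
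\]
Set the budget at $3/\beta$ times this bound. By Markov's inequality, stopping costs at most $\beta/3$ in power, and it cannot increase the level. A flip takes $4D$ runs, so (i) follows.

\subsection{The fixed-design test}

We have $\sum_wa_w\le(2^i+1)^D+H\le CH$. So the extended label takes at most $CH\,2^{(j-i)D}=C2^{jD}$ values. At most $H$ points $w$ have $p_w\ge1/H$. By Chernoff's bound, with probability at least $1-\zeta$ all of them satisfy $\widehat p_w\ge p_w/2$. In that case $a_w\ge Hp_w/2$ for every $w$, so each extended label has probability at most $2/H$.

The value of $\dep$ for the extended label is zero under $\mathcal H_0$, and is always at least $\tau_j$. Each trial therefore errs with probability at most $2\zeta$. The level follows by a union bound, and the power follows from \eqref{eq:witness} and \eqref{eq:levin} with $\tau=\tau_j$.

The number of flips in a trial is at most
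\[
CJ^2\big(2^{i(D+2)}+2^{j(D+2)-iD/2}\eta^{-2}\big)\le CJ^22^{j\ef}\eta^{-2},
\]
by the choice of $i$ and the identity $D+2-\frac{D\ef}{2(D+2)}=\ef$. Since $\ef>2$, the total is at most $CJ^3\sum_j2^{j\ef}\eta_j^{-2}\le CJ^5\eps^{-\ef}$. This proves (ii). \qed

\section{Proof of Theorem \ref{th:lower}}

In this appendix, $C$ and all $o(1)$ terms depend only on $D$.

\subsection{Reduction to two populations of coins}

A \emph{coin} has a bias $a\in[1/4,3/4]^D$. A flip of it gives $D$ independent Bernoulli variables with mean vector $a$. In the \emph{coin experiment} for two laws $\nu_+,\nu_-$, a strategy takes new coins with independent biases from either law. It flips them in any order, at most $n$ times in total. The strategy is \emph{fixed} if its allocation is independent of the biases and of the flips.

\begin{lemma}\label{lem:reduction}
Consider two priors on $(\nu_+,\nu_-)$. Suppose that all the laws are supported on one finite set of rational points at mutual distance at least $\delta$, and that:
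\begin{enumerate}
\item[(a)] under the first prior, $\nu_+=\nu_-$;
\item[(b)] under the second, with probability $1-o(1)$, some set has $\nu_+$-mass at least $1/6$ and $\nu_-$-mass zero;
\item[(c)] the two laws of the observations are at total variation distance $o(1)$, uniformly over all strategies (respectively, all fixed strategies).
\end{enumerate}
Then every level-$\alpha$ test in $\mathcal E(d_0,\rho)$ with $n$ sequential (respectively, fixed) runs has power at most $\alpha+o(1)$ against some deterministic simulator with $W_k\ge c\rho^{2d_0}\delta$. This holds for the raw and for the normalized indices.
\end{lemma}

\begin{proof}
\emph{Biases.} We attach a bias $a_\theta$ to each $\theta\in\{\pm1\}^{d_0}$. There are $S=2^{d_0-1}\ge n^3$ scenarios for each value of $\theta_1$. Those with $\theta_1=+$ receive independent draws from $\nu_+$. Under the second prior, the others receive independent draws from $\nu_-$. Under the first, they receive a uniformly permuted copy of the same list of biases.

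\emph{Simulator.} Define
\[
g_\theta(z)=\prod_{i=1}^{d_0}\frac{\rho+\theta_i\chi(z_i)}2,\qquad
M(x,z)=\frac1D\sum_{j=1}^D\chi(x_j)\sum_\theta g_\theta(z)\,a_{\theta,j}.
\]
Then $\sum_\theta|g_\theta(z)|=1$, and the mean of $g_\theta(Z)$ in scenario $\theta'$ is $\rho^{d_0}\mathbf 1_{\{\theta=\theta'\}}$. The function $M$ is constant on each cell determined by the signs $\chi(x_j),\chi(z_i)$. Its possible values form a finite set of rationals in $[-1,1]$.

Cut the range of $U$ into $S'\ge n^3$ equal slots, where $S'$ is a multiple of the denominators of all possible values of $(1+M)/2$. Independently in each cell, choose uniformly a fraction $(1+M)/2$ of the slots. Let $Y=1$ on these slots and $Y=-1$ on the others. Each realization is a deterministic simulator with $\E[Y\mid X,Z]=M(X,Z)$.

\emph{Indices.} In every scenario $\E Y=0$. If $\phi_j$ is the feature map of $l_j$, then
\[
\Cov_\theta(\phi_j(X_j),Y)=D^{-1}\rho^{d_0}a_{\theta,j}\,\E[\phi_j(X_j)\chi(X_j)].
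\]
The last expectation is nonzero because $l_j$ is characteristic. The feature map of the binary output is a nonconstant affine function of $Y$. Hence
\[
R_j(\theta)=c_j\,\rho^{2d_0}a_{\theta,j}^2,
\]
with $c_j>0$ depending only on $D$ and the kernels. The laws of $X_j$ and $Y$ do not vary, so normalization only changes $c_j$.

Under the first prior, $\mathcal H_0$ holds exactly. Under the second, by Hoeffding's inequality and with probability $1-o(1)$, the set in (b) contains at least $1/7$ of the first list and none of the second. Distinct biases give values of $R$ at distance at least $c\rho^{2d_0}\delta$. On this event, after decreasing $c$, we have $W_k=\frac12W_1(\mu_+,\mu_-)\ge c\rho^{2d_0}\delta$.

\emph{Simulation of the runs.} A run in an already visited cell and slot repeats a known value. The other runs sample slots without replacement. At a cost of $n^2/(S'-n)=o(1)$ in total variation, we may replace their outputs by independent signs of mean $M(x,z)$.

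Such a sign can be produced from one flip. Choose $j$ uniformly and $\theta$ with probability $|g_\theta(z)|$, and flip the coin $a_\theta$. If coordinate $j$ shows $1$, output $\chi(x_j)\operatorname{sign}g_\theta(z)$, and otherwise output a uniform sign. A fixed design becomes a fixed strategy in this way.

Finally, each newly visited coin has a fresh bias from $\nu_{\theta_1}$, unless, under the first prior, it is the copy of a coin already visited. This happens at some step with probability at most $n^2/(S-n)=o(1)$. By (c), the rejection probabilities under the two priors differ by $o(1)$. The first is at most $\alpha$, and the lemma follows.
\end{proof}

For sequential designs with $D=1$, take $\delta=1/\lceil\sqrt n\log n\rceil$. Let $\nu_-$ be the point mass at $1/2$. Let $\nu_+$ equal $\nu_-$ under the first prior, and be the point mass at $1/2+\delta$ under the second. The Kullback-Leibler divergence of any strategy is at most $Cn\delta^2=o(1)$, which settles this case. The other cases use the following construction.

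\subsection{Labels that are revealed in stages}

\begin{lemma}\label{lem:moments}
Let two laws on a subset of $[1/4,3/4]^D$ of diameter at most $\sigma$ have the same moments of total degree less than $L$. Draw a coin from either law and flip it $m$ times. If $mD\sigma^2\le3/64$, the two laws of the flips are within $2^{1-L}$ in total variation.
\end{lemma}

\begin{proof}
Fix $a^0$ in the subset. The likelihood ratio of $a$ to $a^0$ is
\[
\prod_{t\le m}\prod_{j\le D}\big(1+(a_j-a_j^0)\,\xi_{tj}\big),\qquad \xi_{tj}=\frac{F_{tj}-a_j^0}{a_j^0(1-a_j^0)}.
\]
Under $a^0$ the $\xi_{tj}$ are independent and centered, with variance at most $16/3$. Expand the product and average over $a$. The terms of degree less than $L$ agree for the two laws. By orthogonality, the squared $L^2$ norm of the difference is at most
\[
4\sum_{r\ge L}(16mD\sigma^2/3)^r\le\tfrac{16}3\,4^{-L}.
\]
The total variation distance is at most half of that norm.
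\end{proof}

Let $L=\lceil2\log_2n\rceil$. For integers $B_0,V_0$ to be chosen, set
\[
G=B_0V_0,\qquad B=B_0^D,\qquad V=V_0^D,\qquad K=BV,\qquad\delta=\frac1{2L(L+1)G}.
\]
A label consists of a \emph{block} $b\in\{0,\dots,B_0-1\}^D$, an \emph{address} $v\in(\mathbb Z/V_0\mathbb Z)^D$, and a \emph{bit} $x\in\{\pm1\}$. We call $(b,v)$ a \emph{site}. There are $K$ sites.

Given the label, draw $S_1,\dots,S_D,S_0$ independently as follows. The variable $S_j$ is a sum of $L$ independent uniform variables on $\{0,\dots,V_0-1\}$, conditioned on $S_j\equiv v_j\pmod{V_0}$. The variable $S_0$ is a sum of $L$ independent uniform variables on $\{0,1\}$, conditioned on $(-1)^{S_0}=x$. The bias is
\[
a_j=\tfrac14+\delta\big[(L+1)(LV_0b_j+S_j)+S_0\mathbf 1_{\{j=1\}}\big]\in[1/4,3/4].
\]
The biases lie on a grid of step $\delta$, and the bias determines the label.

Any $L-1$ summands of one of these sums are independent of its residue. So the moments of order less than $L$ of $S_j$ and $S_0$ do not depend on the label. Given $b$, the bias lies in a set of diameter $1/(2B_0)$. Given $b,S_1,\dots,S_D$, it lies in a set of diameter $L\delta$. Put
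\[
n_1=\Big\lfloor\frac{3B_0^2}{16D}\Big\rfloor,\qquad n_2=\Big\lfloor\frac{3L^2G^2}{16D}\Big\rfloor\ge n_1 .
\]
By Lemma \ref{lem:moments}, up to $2^{1-L}$ in total variation, the law of the first $n_1$ flips depends only on the block, and the law of the first $n_2$ flips only on the site.

We now modify the flips of a coin with label $(b,v,x)$, in three stages.
\begin{itemize}
\item The first $n_1$ flips follow their law under the label $(b,0,+1)$.
\item The next ones, up to $n_2$, follow their conditional law given the past under the label $(b,v,+1)$.
\item The remaining ones follow their conditional law given the past under the true label.
\end{itemize}
By the triangle inequality, this changes the law of the sequence by at most $2^{2-L}$. For $n$ coins the total change is at most $4/n$.

Call a coin \emph{inspected} once it is flipped more than $n_1$ times, and \emph{opened} once it is flipped more than $n_2$ times. The modified experiment can be simulated from the blocks of all coins, the addresses of the inspected coins, and the bits of the opened coins. At most $6Dn/B_0^2$ coins are inspected, and at most
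\[
q=\frac{6Dn}{L^2G^2}
\]
are opened.

\subsection{The two priors}

Let $H$ satisfy $\pi:=H/K\le1/4$ and $H/B\ge32\log n$, and suppose that $B\le Cn$. Independently, each site is \emph{heavy} with probability $\pi$ and then has weight $1/H$. Otherwise it is \emph{light} and has weight $1/K$. Each site also carries an independent uniform sign $\xi$.

In both populations, the block of a coin is uniform, and its address is drawn within the block in proportion to the weights. Under the first prior, the bit is uniform. Under the second, the bit is uniform at heavy sites, and at a light site it equals $s\xi$ in population $s$.

Let $\mathcal G$ be the event that each block has between $H/(2B)$ and $2H/B$ heavy sites. By Chernoff's bound, $\Prob(\mathcal G^c)\le2Be^{-H/(8B)}\le Cn^{-3}$. On $\mathcal G$, each block has total weight in $[1/B,3/B]$, and its light sites have total weight at least $1/(2B)$. So on $\mathcal G$ every site has probability at most $1/H$, and the light sites together have probability at least $1/6$.

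Condition (a) of Lemma \ref{lem:reduction} is clear. Condition (b) holds for the set of biases whose label has a light site and bit $\xi$. It remains to check (c).

\subsection{The information bound}

For each block and each population we prepare a \emph{reservoir} of labels. Each site contributes an independent Poisson number of them, with mean $1$ if it is heavy and $\pi$ if it is light. They receive bits as above and are put in random order. Given the weights, the signs $\xi$ and its length, a reservoir is an independent sample of the labels of that block and population.

When a coin is inspected, it takes the next label from its reservoir. If the reservoir is empty, we stop the experiment. On $\mathcal G$, each length is Poisson with mean at least $H/B$. So all reservoirs have length at least $H/(2B)$ with probability $1-o(1)$. Stopping therefore has probability $o(1)$, provided that
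\begin{equation}\label{eq:load}
\text{with probability }1-o(1),\text{ no block has more than }H/(2B)\text{ inspected coins.}
\end{equation}

Reveal all the blocks and all the addresses in the reservoirs. These data have the same law under both priors. Conditionally on them, the bit vectors of distinct sites are independent under both priors.

Consider a site with $r\ge1$ labels in the two reservoirs together. Its posterior probability of being light is
\[
\pi_r\le\frac{e^{-2\pi}(2\pi)^r}{\pi e^{-2}2^r}\le e^2\pi^{r-1}.
\]
Under the first prior, its $r$ bits are uniform on $\{\pm1\}^r$. Under the second, they are uniform with probability $1-\pi_r$. With probability $\pi_r$, they are uniform on the two vectors $\pm(s_1,\dots,s_r)$ given by the populations of the labels. Any single bit is uniform under both priors. For $r\ge2$, the Kullback-Leibler divergence of the whole vector is at most its $\chi^2$ divergence, which is
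\[
\pi_r^2(2^{r-1}-1)\le e^4(2\pi^2)^{r-1}\le2e^4\pi^2 .
\]
Both laws are invariant under a global change of sign, so the divergence is the same conditionally on any one bit.

When a second coin is opened at a site, reveal all the bits of that site. The first opening at a site contributes zero divergence, the second at most $2e^4\pi^2$, and later ones nothing. Let $N_2$ be the number of sites with at least two opened coins. By the chain rule, the divergence of the observations under the second prior from those under the first satisfies, for every strategy,
\begin{equation}\label{eq:KL}
\mathrm{KL}\le2e^4\,\frac{H^2}{K^2}\,\E N_2 ,
\end{equation}
where the expectation is under the second prior. By Pinsker's inequality, (c) holds as soon as \eqref{eq:load} holds and the right side of \eqref{eq:KL} is $o(1)$.

\subsection{Choice of the parameters}

\textbf{Sequential designs, $D\ge2$.} Take $B_0=1$, $H=2n$ and $V_0=\lceil3n^{1/\es}\rceil$. Since $\es\le D$, we have $K\ge9n$ and hence $\pi\le1/4$. Condition \eqref{eq:load} is automatic, as there are at most $n$ coins. Using $N_2\le q$ in \eqref{eq:KL} gives
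\[
\mathrm{KL}\le\frac{Cn^3}{L^2G^{2D+2}}\le\frac C{L^2}=o(1).
\]

\textbf{Fixed designs, $D\ge1$.} Take
\[
B_0=\lceil(6Dn)^{1/(D+2)}\rceil,\qquad V_0=\lceil n^{1/\ef}/B_0\rceil,\qquad H=\lceil32\log n\rceil\,B .
\]
Since $1/\ef-1/(D+2)=D/(2(D+2)^2)>0$, the number $V$ grows like a power of $n$. Thus $\pi=\lceil32\log n\rceil/V\to0$, and $n^{1/\ef}\le G\le2n^{1/\ef}$ for large $n$.

The sets of inspected and opened coins are now independent of the labels. At most $6Dn/B_0^2\le B$ coins are inspected, and their blocks are independent and uniform. A given block receives $x$ or more of them with probability at most $1/x!$. A union bound with $x=\lceil16\log n\rceil$ gives \eqref{eq:load}.

On $\mathcal G$, two given coins share a site with probability at most $1/H$. Hence $\E N_2\le q^2/H+q\,\Prob(\mathcal G^c)$, and \eqref{eq:KL} gives
\[
\mathrm{KL}\le\frac{Cq^2H}{K^2}+o(1)\le\frac{C\,n^{2+D/(D+2)}}{L^3G^{2D+4}}+o(1)\le\frac C{L^3}+o(1)=o(1),
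\]
because $(2D+4)/\ef=2+D/(D+2)$.

\medskip
In the two cases we have $\delta\ge(\log n)^{-2}n^{-1/e}/C$, with $e=\es$ and $e=\ef$ respectively. Lemma \ref{lem:reduction} completes the proof. \qed

\end{document}
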